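# Which Perturbations Make Data-Driven Iterative Linear Quadratic Control Converge Locally?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The data-driven iterative linear quadratic method of Possieri, Incremona, Calafiore and Ferrara fits convex quadratic Q-factors to slightly perturbed trajectories. This note shows that the shape of the perturbations, however small they are, decides whether the full-step method converges locally, up to an error of the order of their amplitude. We consider noise-free smooth systems with Jacobians of full row rank, near nondegenerate minimizers. For at least two states, we give a necessary and sufficient condition on the perturbations. In the large-sample limit, independent and identically distributed perturbations with at least three values work for every problem of horizon at least two if and only if their skewness is zero and their kurtosis is at most three. For fixed dimensions, the smallest set of experiments that works for all problems of horizon $N$ has size of order $N^2$. In contrast, an explicit random design works almost surely for each given problem with only $(n+m+1)(n+m+2)/2$ experiments, which is the least possible number.**

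***Index Terms*—Data-driven control, differential dynamic programming, experiment design, semidefinite least squares.**

## I. Introduction

Nonlinear optimal control problems are often solved through a sequence of linear quadratic (LQ) approximations. When a model is available, the local behavior of these methods is well understood. Differential dynamic programming [2] uses second derivatives of the dynamics and converges quadratically [3]. The iterative LQ regulator [4] omits them, which keeps its subproblems convex. Its exact local rate is given in [5], and it may exceed one at a nondegenerate minimizer. Global and fast local convergence are established in [6] for strongly convex state costs and surjective input Jacobians.

When no model is available, one can learn local linear dynamics, for which [7] proves approximate stationarity from noisy measurements. One can also fit quadratic Q-factors directly to data, as in [8] and [1]. The method of [1] perturbs the initial state and the inputs at random, and computes each Q-factor by least squares *under a convexity constraint*. With $n$ states and $m$ inputs, it asks for at least

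$$S_0=\tfrac12(n+m+1)(n+m+2)$$

experiments per iteration, whatever the horizon $N$. In [1, Thm. 3], local convergence is asserted for all sufficiently small perturbations, on the ground that the iteration is Newton's method.

The perturbations are otherwise left unspecified, and we ask whether their shape matters. It does, because the Q-factors of a nonlinear problem need not be convex, even along an optimal trajectory. The constraint then stays active as the perturbations shrink. While removing negative curvature in one direction, the fit may also remove positive curvature in another, so that the step overshoots.

We obtain four results. They concern the regular problems defined in Section II, and their negative parts assume $n\ge2$.

1. A design gives local convergence for all problems with given Jacobians exactly when certain least squares curvature estimates are nonnegatively correlated (Theorem 2). In particular, [1, Thm. 3] needs an additional hypothesis.
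2. For i.i.d. perturbations, large samples and $N\ge2$, this holds for all Jacobians exactly when the skewness is zero and the kurtosis is at most three (Theorem 3).
3. Suitably correlating the perturbations across time gives local convergence with exactly $S_0$ experiments, almost surely for each problem (Theorem 4).
4. For fixed $n$ and $m$, the smallest design that serves all problems at once has $\Theta(N^2)$ experiments (Theorem 5).

Unlike the guarantees for the iterative LQ regulator in [5], [6], our positive results require no model derivatives, no bound on the curvature of the dynamics relative to the cost, and no surjective input Jacobians. Unlike the analyses of semidefinite least squares in [9], [10], ours treats a target that violates the constraint.

Several tools are classical. The form of the local rate is that of [5], and poisedness comes from derivative-free optimization [12]. The role of fourth moments in the covariance of quadratic regression goes back to Box and Hunter [11].

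## II. Local behavior of the data-driven iteration

### A. The problem and the algorithm

Write $M[v]=v^\top Mv$, $d=n+m$ and $\bar d=n+Nm$. A symmetric $d\times d$ matrix $\Theta$ has state block $\Theta_1$, state-input block $\Theta_2$ and input block $\Theta_3$. Matrices carry the trace inner product. Consider

$$\xi_{k+1}=f_k(\xi_k,\nu_k),\qquad \Phi(\nu)=\sum_{k=0}^{N-1}\ell_k(\xi_k,\nu_k)+\ell_N(\xi_N),\tag{1}$$

where $\xi_0$ is given, $f_k\in C^3$, $\ell_k=W_k[\xi_k-\xi_k^\diamond]+R_k[\nu_k]$, $\ell_N=W_N[\xi_N-\xi_N^\diamond]$, $W_k\succeq0$ and $R_k\succ0$.

A *problem* consists of these data and an input sequence $\nu^\star$ such that

$$\nabla\Phi(\nu^\star)=0,\qquad H:=\tfrac12\nabla^2\Phi(\nu^\star)\succ0.$$

Let $F_k=[A_k\ B_k]$ be the Jacobian of $f_k$ along the corresponding trajectory. The problem is *regular* if $F_0,\dots,F_{N-2}$ have full row rank, as happens whenever the $A_k$ are invertible.

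A *finite design* is a list $z^{(1)},\dots,z^{(S)}$ of vectors $z=\mathrm{col}(z_\xi,z_0,\dots,z_{N-1})\in\mathbb R^{\bar d}$. Given an amplitude $\varepsilon>0$ and a nominal trajectory $(\bar\xi,\bar\nu)$, one iteration of [1, Alg. 2] proceeds as follows.

1. For each $i$, run the system from $\xi_0+\varepsilon z_\xi^{(i)}$ with inputs $\bar\nu_k+\varepsilon z_k^{(i)}$. Record the deviations $\eta_k^{(i)}=\mathrm{col}(x_k^{(i)},u_k^{(i)})$ from the nominal trajectory.

2. Set $\hat V_N(x)=\ell_N(\bar\xi_N+x)$. For $k=N-1,\dots,0$, find $\hat Q_k(\eta)=\hat\Theta_k[\eta]+\hat\Psi_k^\top\eta+\hat\phi_k$ minimizing
$$\sum_{i=1}^S\Big(\hat Q_k(\eta_k^{(i)})-\ell_k(\bar\xi_k+x_k^{(i)},\bar\nu_k+u_k^{(i)})-\hat V_{k+1}(x_{k+1}^{(i)})\Big)^2\tag{2}$$
subject to $\hat\Theta_k\succeq0$ and $\hat\Theta_{k,3}\succ0$. Then set $\hat V_k(x)=\min_u\hat Q_k(x,u)$, written as $\hat P_k[x]+\hat D_k^\top x+\hat c_k$.

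3. Apply the minimizing policies to the system from $\xi_0$. Accept the resulting input sequence $\nu^+$ if $\Phi(\nu^+)<\Phi(\bar\nu)$.

The design is kept fixed across iterations, while $\varepsilon$ may vary.

### B. The fitted Riccati recursion

At $\nu^\star$, the deviations equal $\varepsilon J_kz$ to first order, where

$$J_0z=\mathrm{col}(z_\xi,z_0),\qquad J_{k+1}z=\mathrm{col}(F_kJ_kz,z_{k+1}).$$

The problem is regular if and only if every $J_k$ is onto. For $\delta\in\mathbb R^{Nm}$, let $L_k\delta=J_k\,\mathrm{col}(0,\delta)$. The range of $L_k$ is the set of state-input directions reachable at time $k$.

We identify a finite design with its empirical law. More generally, any law of $z$ with finite fourth moments is called a *design*. It is *poised* if, for each $k$, no nonzero polynomial of degree at most two vanishes almost surely at $J_kz$. This forces regularity and, for finite designs, $S\ge S_0$.

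For a poised design, define the self-adjoint positive definite operator $T_k$ on symmetric matrices, and the function $C_k$, by

$$\begin{aligned}\langle M,T_kM\rangle&=\min_{\alpha,\beta}\ \mathbb E\big(M[J_kz]-\beta^\top J_kz-\alpha\big)^2,\\ C_k(v,w)&=\langle vv^\top,T_k^{-1}(ww^\top)\rangle.\end{aligned}\tag{3}$$

The function $C_k$ has a statistical meaning. Regress unit white noise on all monomials of degree at most two at the points $J_kz^{(i)}$, and call the fitted quadratic part $\hat M$. The covariance formula of least squares gives

$$\mathrm{Cov}(\hat M[v],\hat M[w])=C_k(v,w)/S.\tag{4}$$

If the regressors are multiplied by an invertible matrix $G$, then $C_k(v,w)$ becomes $C_k(G^{-1}v,G^{-1}w)$.

**Lemma 1** (Convex fit)**.** *For $T\succ0$, let $\Pi_T(M)$ minimize $\langle\Theta-M,T(\Theta-M)\rangle$ over $\Theta\succeq0$. Then $\Theta=\Pi_T(M)$ if and only if*

$$\Theta\succeq0,\qquad Z:=T(\Theta-M)\succeq0,\qquad\langle Z,\Theta\rangle=0.\tag{5}$$

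*Moreover, $\Pi_T(M)$ is locally Lipschitz in $(T,M)$.*

*Proof.* Optimality means that $\langle T(\Theta-M),\Theta'-\Theta\rangle\ge0$ for all $\Theta'\succeq0$, which is (5) by self-duality of the cone. Let $\Delta=\Pi_{T'}(M')-\Theta$. Adding the two optimality inequalities gives

$$\langle T'\Delta,\Delta\rangle\le\langle(T-T')(\Theta-M)+T'(M'-M),\Delta\rangle,$$

and the Lipschitz property follows. □

Along the optimal trajectory, the costates satisfy $\lambda_N=\nabla\ell_N$ and $\mathrm{col}(\lambda_k,0)=\nabla\ell_k+F_k^\top\lambda_{k+1}$. With $h_k=\frac12\nabla^2(\ell_k+\lambda_{k+1}^\top f_k)$, the second variation is

$$H[\delta]=\sum_k h_k[L_k\delta]+W_N[F_{N-1}L_{N-1}\delta].$$

Starting from $P_N=W_N$, define the *fitted recursion*

$$\begin{aligned}M_k&=h_k+F_k^\top P_{k+1}F_k,&\Theta_k&=\Pi_{T_k}(M_k),&E_k&=\Theta_k-M_k,\\K_k&=-\Theta_{k,3}^{-1}\Theta_{k,2}^\top,&P_k&=\Theta_{k,1}+\Theta_{k,2}K_k.\end{aligned}\tag{6}$$

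It is well defined if $\Theta_{k,3}\succ0$ for all $k$. For $\mathrm{col}(x_k,u_k)=L_k\delta$, we have

$$\Theta_k[L_k\delta]=(h_k+E_k)[L_k\delta]+P_{k+1}[x_{k+1}]=\Theta_{k,3}[u_k-K_kx_k]+P_k[x_k].\tag{7}$$

Summing over $k$ and using $x_0=0$ gives

$$\hat H[\delta]:=H[\delta]+\sum_kE_k[L_k\delta]=\sum_k\Theta_{k,3}[u_k-K_kx_k].\tag{8}$$

The map $\delta\mapsto(u_k-K_kx_k)_k$ is unit triangular, so $\hat H\succ0$.

Let $\rho$ be the spectral radius of $I-\hat H^{-1}H$. Every assertion about $\rho$ below includes the assertion that the design is poised and that (6) is well defined. The next theorem shows that $\rho$ governs the actual algorithm. We write $\|\delta\|_H=H[\delta]^{1/2}$.

**Theorem 1** (Local rate)**.** *Consider a problem and a finite design for which $\rho$ is defined. Let $p=2$ if all $E_k$ vanish or if all first and third moments of the design vanish, and let $p=1$ otherwise. For sufficiently small $\tilde\nu=\bar\nu-\nu^\star$ and $\varepsilon$, every fit (2) has a unique solution and*

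$$\nu^+-\nu^\star=(I-\hat H^{-1}H)\tilde\nu+O(\|\tilde\nu\|^2+\varepsilon^p).\tag{9}$$

*(i) If $\rho<\rho'<1$, then for small $\tilde\nu$ and $\varepsilon$ a step can be rejected only when $\tilde\nu=O(\varepsilon^p)$. Whether or not the step is accepted, the next error has $H$-norm at most $\rho'\|\tilde\nu\|_H+O(\varepsilon^p)$.*

*(ii) If $\rho>1$, there are $\delta\ne0$ and $c>0$ such that the step from $\nu^\star+t\delta$ increases the cost for all small $t\neq0$ and all $\varepsilon\le c|t|$.*

*Proof.* Let $s=\|\tilde\nu\|+\varepsilon$, and let bars denote quantities along the nominal trajectory. We show backwards in $k$ that

$$\hat P_k=P_k+O(s),\qquad\hat D_k=\lambda_k+O(s).$$

This is clear for $k=N$. Assume it for $k+1$. By Taylor's theorem, the target in (2) is $\text{const}+\psi_k^\top\eta+\bar M_k[\eta]+O(\|\eta\|^3)$, where

$$\psi_k=\nabla\bar\ell_k+\bar F_k^\top\hat D_{k+1}=\mathrm{col}(\lambda_k,0)+O(s),\qquad\bar M_k=M_k+O(s).$$

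Put $y^{(i)}=\eta_k^{(i)}/\varepsilon=J_kz^{(i)}+O(s)$ and $\hat\Psi_k=\psi_k+\varepsilon\beta$. After division by $\varepsilon^4$, problem (2) fits $\hat\Theta_k[y]+\beta^\top y+\alpha$ to $\bar M_k[y]+O(\varepsilon)$ at the points $y^{(i)}$.

Ignore the strict constraint for the moment. Eliminating $(\alpha,\beta)$ gives $\hat\Theta_k=\Pi_{T'}(M')$ with $T'=T_k+O(s)$ and $M'=M_k+O(s)$. By Lemma 1, $\hat\Theta_k=\Theta_k+O(s)$, so the strict constraint holds as well.

The vector $\beta$ is the slope of the affine regression of $-E_k[J_kz]$ on $J_kz$, plus $O(s)$. That slope vanishes when $p=2$. Hence

$$\omega_k:=\hat\Psi_k-\psi_k=O(\varepsilon s+\varepsilon^p).$$

Minimizing $\hat Q_k$ over $u$ completes the induction.

The backward pass is therefore the exact Riccati recursion of an LQ problem with dynamics $\bar F_k$ and terminal cost $\hat V_N$. Its quadratic stage terms are

$$\hat\Theta_k-\bar F_k^\top\hat P_{k+1}\bar F_k=h_k+E_k+O(s),$$

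and its linear stage terms are $\nabla\bar\ell_k+\omega_k$. Up to a constant, its cost from $x_0=0$ is

$$(\hat H+O(s))[\delta]+\big(\nabla\Phi(\bar\nu)+O(\varepsilon s+\varepsilon^p)\big)^\top\delta.$$

Since $\nabla\Phi(\bar\nu)=2H\tilde\nu+O(s^2)$, the minimizer is $-\hat H^{-1}H\tilde\nu+O(s^2+\varepsilon^p)$. The policies have bounded gains and offsets of size $O(s)$. Applying them to the nonlinear system thus changes the inputs by only $O(s^2)$. This proves (9).

The matrix $I-\hat H^{-1}H$ is self-adjoint for the inner product defined by $H$, and its eigenvalues are less than one. Also,

$$\Phi(\bar\nu)-\Phi(\nu^\star)=\|\tilde\nu\|_H^2\,(1+O(\|\tilde\nu\|)).$$

In case (i), a rejection therefore implies $\|\tilde\nu\|_H\le\rho'\|\tilde\nu\|_H+O(\varepsilon^p)$, and both claims follow. In case (ii), take for $\delta$ an eigenvector with eigenvalue $-\rho$. □

Thus, when $\rho<1$, the iterates approach $\nu^\star$ linearly down to an error $O(\varepsilon^p)$. They converge linearly to $\nu^\star$ if $\varepsilon$ is decreased geometrically and the iteration continues after rejections. When $\rho>1$, the method stalls at nonoptimal points, and decreasing $\varepsilon$ does not help.

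*Remark 1* (Relation with Newton's method). If all $M_k$ are positive semidefinite, then $\hat H=H$, and (9) gives the Newton behavior described in [1] up to $O(\varepsilon^2)$. The same proof gives this behavior for every poised design if the constraint $\hat\Theta_k\succeq0$ is dropped, at the price of nonconvex Q-factors. Our subject is the constrained method with full steps. We do not analyze the damped variant of [1, Rem. 7]. △

### C. A necessary and sufficient condition on the design

The following theorem separates the role of the design from that of the unknown second derivatives.

**Theorem 2** (Curvature correlation criterion)**.** *Fix Jacobians $F_0,\dots,F_{N-1}$ and a design that is poised for them. Consider the condition*

$$C_k(v,w)\ge0\quad\text{for all }k,\ v\in\mathbb R^d,\ w\in\operatorname{range}L_k.\tag{10}$$

*(i) If (10) holds, then $\hat H\succeq H$ and $\rho<1$ for every problem with these Jacobians.*

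*(ii) If $n\ge2$ and (10) fails, then for every $\Lambda>0$ some problem with these Jacobians has $\rho>\Lambda$. It can be chosen with quadratic dynamics and identity weights.*

*Proof.* (i) Suppose that $\Theta_{j,3}\succ0$ for all $j>k$, so that $\Theta_j$ is defined for all $j\ge k$. By (5), $E_j=T_j^{-1}(\sum_lv_lv_l^\top)$ for some vectors $v_l$. Hence

$$E_j[L_j\delta]=\sum_lC_j(v_l,L_j\delta)\ge0.$$

Given $u\ne0$, choose $\delta_j=0$ for $j<k$, $\delta_k=u$, and $\delta_j=K_jx_j$ for $j>k$. By (7),

$$\Theta_{k,3}[u]=H[\delta]+\sum_{j\ge k}E_j[L_j\delta]>0.$$

By induction, (6) is well defined, and (8) gives $\hat H\succeq H$. The eigenvalues of $\hat H^{-1}H$ therefore lie in $(0,1]$.

(ii) Let $C_k(v,w)<0$ with $w=L_k\delta$. Choose $\delta$ with $\delta_j=0$ for $j>k$, and with the index $j_0$ of its first nonzero block as large as possible. Rescale so that $\|\delta_{j_0}\|=1$, and write $L_j\delta=\mathrm{col}(x_j,\delta_j)$.

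We have $x_j=0$ for $j\le j_0$. We also have $x_j\ne0$ for $j_0<j\le k$, since otherwise the blocks before $j$ could be set to zero without changing $w$. Perturb $v=\mathrm{col}(v_x,v_u)$, keeping $C_k(v,w)<0$, so that $v_x\ne0$ and, if $j_0<k$, so that $v_x$ and $x_k$ are independent. This is where $n\ge2$ is used. There are then gains $K_j$ with

$$K_jx_j=\delta_j\quad(j\ne j_0),\qquad K_kv_x=v_u.$$

For $\alpha,\tau>0$, let $G_j=\alpha I$ for $j\neq j_0$, and let

$$G_{j_0}=\alpha(I-\delta_{j_0}\delta_{j_0}^\top)+\tau\delta_{j_0}\delta_{j_0}^\top.$$

Define $\Theta_j[\mathrm{col}(x,u)]=G_j[u-K_jx]$ and $E=T_k^{-1}(vv^\top)$. Set $M_j=\Theta_j$ for $j\ne k$, and $M_k=\Theta_k-E$. Since $\Theta_kv=0$, condition (5) gives $\Pi_{T_j}(M_j)=\Theta_j$ for every $j$. All these $\Theta_j$ have Schur complement $P_j=0$. They are therefore the matrices produced by (6) when

$$W_N=I,\qquad h_j=M_j\ \ (j<N-1),\qquad h_{N-1}=M_{N-1}-F_{N-1}^\top F_{N-1}.$$

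To realize these $h_j$, take $\xi_0=0$, identity weights, and

$$\nu_j^\star=-\tfrac12B_j^\top e_1,\qquad\xi_j^\diamond=\tfrac12(A_j^\top e_1-e_1),\qquad\xi_N^\diamond=-\tfrac12e_1,$$

$$f_j(\xi,\nu)=F_j\eta+(h_j-I)[\eta]\,e_1,\qquad\eta=\mathrm{col}(\xi,\nu-\nu_j^\star).$$

The input $\nu^\star$ generates the zero trajectory and is stationary. All costates equal $e_1$, so the matrices $h_j$ are as prescribed.

By (8), $\hat H=\alpha H_1+\tau H_2$, where $H_1,H_2\succeq0$, $\ker H_1=\operatorname{span}\delta$ and $H_2[\delta]=1$. Moreover, $H=\hat H-L_k^\top EL_k$, and

$$-E[L_k\delta]=-C_k(v,w)=:c>0.$$

Thus $-L_k^\top EL_k$ is positive definite on $\ker H_1$. By Finsler's lemma, $\alpha H_1-L_k^\top EL_k\succ0$ for large $\alpha$, and then $H\succ0$ for every $\tau>0$. Finally, $H[\delta]/\hat H[\delta]=1+c/\tau$, so $\rho\ge c/\tau$. □

## III. Choice of the perturbations

### A. Independent perturbations

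The dynamics mix the perturbations in an unknown way. We therefore need a condition that survives all linear maps.

**Lemma 2** (Light tails)**.** *Suppose that the moments of $z$ up to order four are those of independent entries with moments $0,1,0,\mu_4$, where $1<\mu_4\le3$. Then $\rho<1$ for every regular problem.*

*Proof.* After a change of coordinates, we may assume that $J_kJ_k^\top=I$. Let $a_j$ be the columns of $J_k$. Since the first and third moments vanish,

$$\langle M,T_kM\rangle=\mathrm{Var}\,M[J_kz]=2\|M\|_F^2-(3-\mu_4)\sum_jM[a_j]^2.\tag{11}$$

Thus $T_k=2(\mathrm{Id}-\mathcal K)$, where

$$\mathcal K(M)=\tfrac{3-\mu_4}2\sum_jM[a_j]\,a_ja_j^\top.$$

We have $\sum_jM[a_j]^2\le\|J_k^\top MJ_k\|_F^2=\|M\|_F^2$, so $\|\mathcal K\|<1$. Hence the design is poised and $T_k^{-1}=\frac12\sum_{l\ge0}\mathcal K^l$. The map $\mathcal K$ preserves the positive semidefinite cone, and so does $T_k^{-1}$. Therefore $C_k\ge0$, and Theorem 2(i) applies. □

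The next theorem shows that neither moment condition can be relaxed.

**Theorem 3** (Kurtosis threshold)**.** *Let the entries of $z$ be i.i.d., take at least three values, and have finite moments $0,1,\mu_3,\mu_4$.*

*(i) If $\mu_3=0$ and $\mu_4\le3$, then $\rho<1$ for every regular problem.*

*(ii) Otherwise, if $n\ge2$ and $N\ge2$, for every $\Lambda$ there is a regular problem with $\rho>\Lambda$.*

*For each of these problems, the same inequality holds almost surely for the finite design formed by the first $S$ independent draws of $z$, for all sufficiently large $S$.*

*Proof.* A polynomial of degree at most two that vanishes on a product of three-point sets is zero. Hence the design is poised for every regular problem. Also $\mu_4>1$, so Lemma 2 gives (i).

For (ii), we violate (10) at $k=1$, taking $F_j=[I\ 0]$ for $j\ge1$. Let $\zeta_0$ be the first entry of $z_0$, and let $\zeta_1,\dots,\zeta_n$ be the entries of $z_\xi$.

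Suppose first that $\mu_3=0$ and $\mu_4>3$. Choose $F_0$ so that $x_1=\mathrm{col}(\zeta_0,\zeta_2,\dots,\zeta_n)$. The identity (11) holds for any $\mu_4$. It shows that $T_1$ multiplies diagonal entries by $\mu_4-1$ and off-diagonal entries by $2$. The vector $e_1-e_{n+1}$ belongs to $\operatorname{range}L_1$, and

$$C_1(e_1+e_{n+1},e_1-e_{n+1})=\frac{3-\mu_4}{\mu_4-1}<0.$$

Suppose now that $\mu_3\ne0$. Choose $F_0$ so that $x_1=\mathrm{col}(a,b,\zeta_3,\dots,\zeta_n)$, where

$$a=\zeta_0-\zeta_1,\qquad b=\zeta_2+t\zeta_1.$$

Then $e_1\in\operatorname{range}L_1$. Let $\mathcal U_t$ be the span of the monomials of degree at most two in $J_1z$ other than $a^2$ and $b^2$. Let $p_a,p_b$ be the residuals of $a^2,b^2$ after projection onto $\mathcal U_t$. By block inversion, $C_1(e_2,e_1)$ is the off-diagonal entry of the inverse Gram matrix of $(p_a,p_b)$. Its sign is therefore opposite to that of $g(t)=\mathbb E[p_ap_b]$.

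At $t=0$, the regressors are independent and $a$ is symmetric. Hence

$$p_a=a^2-2,\qquad p_b=b^2-\mu_3b-1,\qquad g(0)=0.$$

Modulo $\mathcal U_0$, the derivatives of $p_a$ and $p_b$ at $t=0$ are $0$ and $(2\zeta_2-\mu_3)\zeta_1$. Both residuals are orthogonal to $\mathcal U_0$, so

$$g'(0)=\mathbb E\big[(a^2-2)\zeta_1\big]\,\mathbb E[2\zeta_2-\mu_3]=-\mu_3^2.$$

Thus $C_1(e_2,e_1)<0$ for small $t<0$. In both cases, Theorem 2(ii) applies.

Finally, fix the problem. By (3), (6) and Lemma 1, $\rho$ is defined on an open set of moments of order at most four, and it is continuous there. The last claim follows from the strong law of large numbers. □

*Remark 2* (Common distributions). Uniform and Gaussian perturbations satisfy (i). Laplace, logistic and centered exponential perturbations fall under (ii). The Gaussian law is the boundary case: in whitened coordinates $T_k=2\,\mathrm{Id}$, so the fit sets the negative eigenvalues of $M_k$ to zero [13]. Using the perturbations in pairs $\pm z$ removes the condition $\mu_3=0$ from (i), by Lemma 2. △

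### B. Convergence with the least number of experiments

In Theorem 3, the required sample size depends on the problem. The next design removes this dependence. Its perturbations lie in one $d$-dimensional subspace, so that every stage sees a linear image of the same configuration.

Let $\mathcal Y\subset\mathbb R^d$ consist of the $S_0$ points

$$\pm e_i\ \ (1\le i\le d),\qquad\frac{e_i+e_j}{\sqrt2}\ \ (i<j),\qquad re_1,\quad r=\Big(1-\frac1{4\sqrt d}\Big)^{1/2}.$$

**Theorem 4** (A minimal random design)**.** *Fix a regular problem, with any $n,m,N\ge1$. For Lebesgue almost every $\Gamma\in\mathbb R^{\bar d\times d}$, the design $(\Gamma y)_{y\in\mathcal Y}$ has $\rho<1$. No design with fewer points is poised.*

*Proof.* Every $J_k$ is onto, so all matrices $J_k\Gamma$ are invertible for almost every $\Gamma$. By Theorem 2(i) and (4), it suffices to show that quadratic interpolation on $\mathcal Y$ is unique and has nonnegatively correlated curvatures.

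Write the interpolant as $\psi^\top y+M^0[y]+\phi(1-\|y\|^2)$. Its quadratic part is $\hat M=M^0-\phi I$. Denote the data at the three kinds of points by $\gamma_i^\pm$, $\gamma_{ij}$ and $\gamma_0$. The unique solution is

$$\psi_i=\tfrac12(\gamma_i^+-\gamma_i^-),\qquad M^0_{ii}=\tfrac12(\gamma_i^++\gamma_i^-),$$

$$M^0_{ij}=\gamma_{ij}-\frac{\psi_i+\psi_j}{\sqrt2}-\frac{M^0_{ii}+M^0_{jj}}2,\qquad\phi=\frac{\gamma_0-r\psi_1-r^2M^0_{11}}{1-r^2}.$$

Let the data be unit white noise. For a unit vector $v$, put $s_i=\sum_{j\ne i}v_j$. Then

$$M^0[v]=2\sum_{i<j}\gamma_{ij}v_iv_j+\sum_iM^0_{ii}v_i(v_i-s_i)-\sqrt2\sum_i\psi_iv_is_i.$$

The variables $\gamma_{ij}$, $M^0_{ii}$ and $\psi_i$ are uncorrelated, with variances $1$, $\frac12$ and $\frac12$. Since $(v_i-s_i)^2\le d$ and $s_i^2\le d-1$,

$$\mathrm{Var}\,M^0[v]\le2+\tfrac d2+(d-1)\le2d.$$

The standard deviation $\sigma$ of $\phi$ is at least $(1-r^2)^{-1}=4\sqrt d$. For unit vectors $v$ and $w$, the Cauchy–Schwarz inequality now gives

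$$\mathrm{Cov}(\hat M[v],\hat M[w])\ge\sigma^2-2\sigma\sqrt{2d}-2d\ge(14-8\sqrt2)d>0.$$

The last claim holds because the polynomials of degree at most two on $\mathbb R^d$ form a space of dimension $S_0$. □

### C. Designs that serve all problems

In Theorem 4, the exceptional set of matrices $\Gamma$ depends on the problem. Call a finite design *universal* if it has $\rho<1$ for every regular problem with the given $n$, $m$ and $N$.

View each coordinate of a finite design as a vector in $\mathbb R^S$. Products of such vectors are entrywise, and norms are Euclidean. Let $\mathcal V\subset\mathbb R^S$ be the span of the first $\bar d-m$ coordinates, that is, of all except those of $z_{N-1}$.

**Theorem 5** (Size of universal designs)**.** *Let $n\ge2$ and $c_d=2^{-16}S_0^{-9}$.*

*(i) Suppose that a finite design is poised for some Jacobians and that $S\le c_d(\dim\mathcal V)^2$. Then for every $\Lambda$ some regular problem has $\rho>\Lambda$.*

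*(ii) The least size $S^\star$ of a universal design satisfies*

$$c_d\,\big(n+(N-1)m\big)^2\le S^\star\le32\,(n+Nm)^2.$$

The lower bound rests on the presence of sharply peaked vectors in $\mathcal V$. The same phenomenon limits nearly Euclidean subspaces of $\ell_4^S$ to dimension $O(\sqrt S)$ [15]. Here the peaks must also survive regression on all the other monomials. We need three lemmas.

Call *last-stage regressors* any list formed by $n$ vectors of $\mathcal V$, followed by the $m$ coordinates of $z_{N-1}$.

**Lemma 3** (Reduction to the last stage)**.** *Let $n\ge2$ and $(N-1)m\ge n$, and let a finite design be poised for some Jacobians. If some poised last-stage regressors have $C(v,w)<0$ for some $v,w$, then $\rho$ is unbounded over regular problems.*

*Proof.* Write the state part of $J_kz$ as $X_k\,\mathrm{col}(z_\xi,z_0,\dots,z_{k-1})$. The hypothesis holds on a nonempty open set of matrices $X_{N-1}$. The map from the Jacobians to $X_{N-1}$ is continuous. It is also onto, because $X_{N-1}=[A_0\ B_0\cdots B_{N-2}]$ when $A_j=I$ for $j\ge1$. Hence the hypothesis holds on a nonempty open set of Jacobians.

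Poisedness at all stages and surjectivity of $L_{N-1}$ each fail only on a proper algebraic set of Jacobians. Some Jacobians therefore have all three properties, and Theorem 2(ii) applies. □

**Lemma 4** (A necessary inequality)**.** *Let $a,b$ be the first two of $d$ poised regressors in $\mathbb R^S$. Let $r_a$, $r_b$ and $r_{ab}$ be the distances of $a^2$, $b^2$ and $ab$, respectively, from the span of the other $S_0-1$ monomials of degree at most two. If $C\ge0$, then $r_ar_b\le4\|ab\|^2$.*

*Proof.* In the regression (4), the coefficients $\hat M_{11}$, $\hat M_{22}$ and $2\hat M_{12}$ have standard deviations $1/r_a$, $1/r_b$ and $1/r_{ab}$. Hence

$$0\le\frac{C(e_1+te_2,e_1-te_2)}S\le\Big(\frac1{r_a}+\frac{t^2}{r_b}\Big)^2-\frac{t^2}{r_{ab}^2}.$$

Taking $t^2=r_b/r_a$ gives $r_ar_b\le4r_{ab}^2\le4\|ab\|^2$. □

**Lemma 5** (Random squares)**.** *Let $y_1,\dots,y_L$ be independent, each uniform on an interval of length two. Let $U(y)$ be an $L\times(L-1)$ matrix whose $i$-th row is an affine function of $y_i$ alone. With $\vartheta=L^{-5/2}/18$,*

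$$\mathbb P\big(\operatorname{dist}(y^2,\operatorname{range}U(y))\le\vartheta\big)\le\tfrac13.$$

*Proof.* Let $s$ be the largest rank of $U(y)$. Choose an $(s+1)\times s$ submatrix that attains rank $s$. Let $c(y)\in\mathbb R^L$ be the vector of its signed maximal minors, padded with zeros; if $s=0$, take $c=e_1$. Then $c\ne0$ almost surely, and $c^\top U=0$ because all minors of order $s+1$ vanish.

The entry $c_i$ does not depend on $y_i$ and is affine in each other variable. Hence $q=\sum_ic_iy_i^2$ has degree at most two in $y_i$, and the coefficient of $y_i^2$ is $c_i$. If the distance is at most $\vartheta$ and $c\ne0$, then

$$|q|\le\vartheta\|c\|\le\vartheta\sqrt L\,|c_i|$$

for some $i$ with $c_i\ne0$. A monic quadratic has absolute value at most $t$ on a set of length at most $2\sqrt{2t}$. Conditioning on the variables other than $y_i$ and summing over $i$ bounds the probability by $L(2\vartheta\sqrt L)^{1/2}=\frac13$. □

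*Proof of Theorem 5.* (i) Put $L=S_0$. Let $Q$ be the orthogonal projector onto $\mathcal V$, and let $\tau_i=Q_{ii}$. Since $\sum_i\tau_i=\dim\mathcal V$,

$$\sigma:=\sum_i\tau_i^2\ge(\dim\mathcal V)^2/S\ge2^{16}L^9.$$

Draw $i_1,\dots,i_{2L}$ independently, with probabilities $\tau_i^2/\sigma$. The vectors $\varphi_l=Qe_{i_l}/\tau_{i_l}\in\mathcal V$ satisfy $\varphi_l(i_l)=1$. Since $\sum_iQ_{ji}^2=\tau_j$, for $l\ne l'$ we have

$$\mathbb E\|\varphi_l\varphi_{l'}\|^2=\sum_j\Big(\frac1\sigma\sum_iQ_{ji}^2\Big)^2=\frac1\sigma.$$

Fix indices for which

$$\sum_{l\ne l'}\|\varphi_l\varphi_{l'}\|^2\le\kappa:=4L^2/\sigma\le\tfrac14.$$

Because $\varphi_l(i_{l'})^2\le\|\varphi_l\varphi_{l'}\|^2$, the matrix $(\varphi_l(i_{l'}))$ is within $\frac12$ of the identity in Frobenius norm. The indices are therefore distinct, and both diagonal $L\times L$ blocks have inverses of norm at most two.

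For $y\in[-1,1]^L$, let $a_y$ be the combination of $\varphi_1,\dots,\varphi_L$ with values $y$ at $i_1,\dots,i_L$. Define $b_{y'}$ in the same way from the last $L$ indices. Both coefficient vectors have norm at most $2\sqrt L$. By the triangle and Cauchy–Schwarz inequalities,

$$\|a_yb_{y'}\|^2\le(4L)^2\,\frac\kappa2\le\frac{L^{-5}}{2048}<\frac{\vartheta^2}4.$$

By assumption, there are poised last-stage regressors. Replace their first two vectors $a^0,b^0$ by

$$a=a_y+ta^0,\qquad b=b_{y'}+tb^0,$$

where $t>0$ is so small that $\|ab\|^2<\vartheta^2/4$ for all $y,y'$. Draw $y$ and $y'$ independently and uniformly. The Gram determinant of the monomials is a polynomial in $(y,y')$ that is nonzero at the origin. The new regressors are thus almost surely poised.

Condition on $y'$ and restrict to the rows $i_1,\dots,i_L$. There, the entries of $a$ are independent and uniform on intervals of length two, and every monomial other than $a^2$ is affine in $a$. Deleting rows cannot increase a distance, so Lemma 5 gives $\mathbb P(r_a\le\vartheta)\le\frac13$. Likewise, $\mathbb P(r_b\le\vartheta)\le\frac13$. Some poised choice therefore satisfies

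$$r_ar_b>\vartheta^2>4\|ab\|^2.$$

By Lemma 4, $C$ takes a negative value. Since $n+(N-1)m\ge\dim\mathcal V\ge256S_0>2n$, Lemma 3 proves (i).

(ii) We first show that a universal design has $\dim\mathcal V=\bar d-m$. Every matrix $X_{N-1}$ of rank $n$ arises from regular Jacobians. Indeed, given $X_{k+1}=[X'\ B_k]$ of rank $n$, choose $X_k$ of rank $n$ whose row space contains that of $X'$, with $X_0=I$. Then choose $A_k$ with $A_kX_k=X'$. The matrix $F_k$ has rank $n$ because $X_{k+1}$ does.

If the first $\bar d-m$ coordinates were dependent, we could take a dependence as the first row of $X_{N-1}$. The design would then not be poised for an LQ problem with these Jacobians. The lower bound now follows from (i).

For the upper bound, we use the construction of Alon, Babai and Itai [14]. For every $j\ge3$, it gives $2^j-1$ unbiased signs, any five of which are independent, on a uniform probability space with $2\cdot4^j$ points. Take the least $j$ with $2^j-1\ge2\bar d$, so that $2^j\le4\bar d$. Let each coordinate of $z$ be the sum of its own two signs, divided by $\sqrt2$. This design has at most $32\bar d^{\,2}$ points and satisfies Lemma 2 with $\mu_4=2$. □

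The constant $c_d$ is very small and has not been optimized, so the quadratic lower bound is informative only for very long horizons. For random designs with a density, failure already occurs once the number of perturbed variables before the last stage reaches $S$.

**Proposition 1** (Generic designs on long horizons)**.** *Let $n\ge2$ and $S_0\le S\le n+(N-1)m$. If $z^{(1)},\dots,z^{(S)}$ have a joint density, then almost surely $\rho$ is unbounded over regular problems.*

*Proof.* Almost surely, $\mathcal V=\mathbb R^S$ and the design is poised for a fixed regular problem. Also, $(N-1)m\ge S_0-n\ge n$.

Denote the last-stage regressors by $(a,b,c,u)$, where $c$ collects the remaining states, and let $u'$ be the first input. Set $a=bu'$. This substitution turns the $S_0$ monomials into $S_0-1$ distinct monomials in $(b,c,u)$. For almost every $u$, we can therefore choose $b$ and $c$ so that the only polynomials of degree at most two vanishing on the data are the multiples of $a-bu'$.

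No nonzero affine function vanishes on these data, so the operator $T$ in (3) is continuous there. Its kernel is spanned by the matrix $K$ with $K[\eta]=bu'$. Approach these regressors by poised ones, which are dense. Then $T^{-1}/\|T^{-1}\|$ tends to the orthogonal projector onto $K$. Since $K[e_2\pm e_{n+1}]=\pm1$, eventually $C(e_2+e_{n+1},e_2-e_{n+1})<0$. Lemma 3 concludes the proof. □

*Remark 3* (Order of the quantifiers). In Theorem 5 and Proposition 1, the unfavorable problem depends on the realized design. In Theorem 3(ii), it depends only on the sampling law, and so it can be fixed before any data are drawn. △

## IV. Numerical example

All values in this section are computed in closed form. Let $n=m=N=2$, $v=\mathrm{col}(1,1)/\sqrt2$, $w=\mathrm{col}(1,-1)/\sqrt2$, and

$$f_0(\xi,\nu)=\nu,\qquad f_1(\xi,\nu)=q(\xi)e_1,\qquad q(\xi)=4(w^\top\xi)^2-7(v^\top\xi)^2.$$

Take $W_0=W_1=0$, $W_2=R_1=I$, $R_0=14vv^\top+ww^\top$ and $\xi_2^\diamond=-\frac12e_1$. Then

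$$\Phi=\tfrac14+7(v^\top\nu_0)^2+5(w^\top\nu_0)^2+\|\nu_1\|^2+q(\nu_0)^2.$$

The origin is the unique global minimizer, and it is nondegenerate. However, $M_1=\operatorname{diag}(4ww^\top-7vv^\top,I)$ is indefinite.

Consider symmetric i.i.d. perturbations with $1<\mu_4\le25/3$. By (11) and (5),

$$\Theta_1=\operatorname{diag}\big((4+\theta)ww^\top,I\big),\qquad\theta=\frac{7(3-\mu_4)}{\mu_4+1},$$

with $Z=\operatorname{diag}(2(7-\theta)vv^\top,0)$. Moreover, $E_0=0$. To first order, one step removes the error in $\nu_1$, halves $v^\top\nu_0$, and multiplies $w^\top\nu_0$ by $\theta/(5+\theta)$.

| Law | $\mu_4$ | Fitted curvature along $w$ (true value $4$) | Multiplier |
|---|---|---|---|
| Uniform | $9/5$ | $7$ | $3/8$ |
| Gaussian | $3$ | $4$ | $0$ |
| Logistic | $21/5$ | $31/13$ | $-21/44$ |
| Laplace | $6$ | $1$ | $-3/2$ |

The last row also applies to bounded symmetric laws with kurtosis six. With many such experiments and a small enough amplitude, the first step from a small nonzero guess $\nu_0=tw$, $\nu_1=0$ increases the cost and is rejected. With uniform perturbations of the same variance, the same problem has $\rho=1/2$.

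## V. Conclusions

The convexity constraint makes the local behavior of the method of [1] depend on the moments of its perturbations up to order four. For regular problems with at least two states, we gave an exact convergence criterion, identified the admissible i.i.d. laws, and showed that the size of a universal design is quadratic in the horizon. For each given regular problem, a random linear image of one explicit configuration almost surely achieves local convergence with $S_0$ experiments.

These results are local and assume noise-free data. The exact criterion for $n=1$ and the best dependence of the lower bound on $n$ and $m$ remain open.
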